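# High-Precision Spatially Adaptive Colocalization Analysis on $\ell_\infty$ Neighborhoods Is Equivalent to Edge Triangle Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially adaptive colocalization analysis (SACA) assigns a $z$-score to every pixel of a two-channel image by iterating a locally weighted Kendall's tau. The published algorithm sorts each window separately, at a cost of order $N\log N$ per pixel for windows of order $N$ pixels. We characterize how far this cost can be lowered. We use the recommended kernels on $\ell_\infty$ neighborhoods in any fixed dimension $s\ge2$, and store intermediate values to polylogarithmically many bits. Up to logarithmic factors, the scores can be computed in time $N^\gamma$ per pixel if and only if the triangles through every edge of an $m$-edge graph can be counted in time $m^\gamma$ per edge. In particular, $\gamma=1/2$ is attainable by elementary means, and $\gamma<0.41$ with fast matrix multiplication. The lower bound applies to the complete iteration, with weights generated from the image itself. It holds for images without ties and tolerates a polynomially small error. For fixed weights we prove a second equivalence, which in the plane is with the dominance product of matrices.

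## I. Introduction

Colocalization maps show where two fluorescent labels are associated within a specimen. In the SACA framework of Wang et al. [1], such a map is produced by repeating three operations: 1) enlarge the window around each pixel; 2) downweight the neighbors whose current estimate differs from that of the center; 3) recompute Kendall's tau with the new weights. For the last operation, [1] gives a weighted merge sort that treats a window of $N$ pixels in $O(N\log N)$ time. An image of $n$ pixels then takes $O(nN\log N)$ time.

Adjacent windows share most of their pixels, so one may hope to remove the factor $N$, as one can for moving averages. There are two obstacles. Kendall's tau involves pairs of pixels, and each center has its own data-dependent weights. The purpose of this paper is to find out how much of the factor survives.

We show that the answer is given by a standard graph problem. For the kernels recommended in [1], $\ell_\infty$ neighborhoods and polylogarithmic precision, computing the SACA map is equivalent to counting the triangles through every edge of a sparse graph. One direction gives algorithms that are polynomially faster than sorting each window. The other shows that a further speedup, by any method, would give the same speedup for graphs. Neither direction uses a complexity hypothesis.

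The hard images are easy to describe. Their two channels are perfectly concordant in every window until the last two iterations. In the next-to-last iteration, some distant discordant pairs come into view and write the edge list of a graph into the estimates. In the last iteration, the adaptive kernel reads this list, and the triangle counts can be extracted from the scores of a few such images.

### A. Related Work

Knight [2] computed Kendall's tau for one sample by merge sort. Weighted versions appear in [1] and [3], and Chan and Pătraşcu [4] reduced the logarithmic factor in the unweighted case. These methods share no work between windows. The adaptive iteration comes from Polzehl and Spokoiny [5].

The closest earlier result is due to Duraj, Kleiner, Polak and Vassilevska Williams [6]. They proved that counting inversions in $m$ prescribed intervals of an array of length $m$ is equivalent to edge triangle counting. Related range problems are studied in [7]. Our upper bound extends the argument of [6] to kernel weights, using standard multidimensional decompositions [8]. Their lower bound requires that the intervals be chosen freely. SACA offers no such freedom, because its windows are translates of one cube and its weights are computed from the image. Our main technical contribution is an image that forces the iteration to produce prescribed comparisons.

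For fixed weights, we use the relations among half-space indicators studied by Varchenko and Gelfand [9]. We also use the equivalence between sparse and dominance products due to Graf, Labib and Uznański [10]. Differencing a piecewise polynomial kernel is a familiar device in linear filtering [11].

Lower bounds for edge triangle counting have usually been based on the 3SUM and APSP hypotheses, which Alman and Vassilevska Williams have recently refuted [12]. An equivalence remains valid whatever the true cost of that problem is.

Section II defines the problems, and Section III describes the faster algorithm. Section IV states the results, and Section V discusses their scope. All proofs are in the Appendix.

## II. Colocalization Maps as Computational Problems

Fix $s\ge2$. Let $\mathbb I\subset\mathbb Z^s$ be a cube of $n$ pixels with integer intensities $(X_i,Y_i)$ of $O(\log n)$ bits. Times refer to a word RAM, and $\tilde O$ hides polylogarithmic factors in the input size. We write $\|\cdot\|$ for the $\ell_\infty$ norm and $\mathbf I$ for an indicator. The vector $\mathbf 1_J$ has ones in the coordinates $J$ and zeros elsewhere, and $\mathbf 1$ is the all-ones vector.

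### A. Maps with Fixed Weights

Put $h(i,j)=\operatorname{sign}(X_i-X_j)\operatorname{sign}(Y_i-Y_j)$. Given weights $w_i(k)\ge0$, define
$$
S_k=\sum_{i,j}w_i(k)w_j(k)h(i,j),\qquad E_k=\sum_{i\ne j}w_i(k)w_j(k),
$$
$$
\tau_w(k)=\frac{S_k}{E_k},\qquad \tilde N_k=\frac{(\sum_iw_i(k))^2}{\sum_iw_i(k)^2},\qquad Z(k)=\frac32\sqrt{\tilde N_k}\,\tau_w(k),
$$
with $0/0=0$. When there are no ties,
$$
\tau_w(k)=1-\frac4{E_k}\sum_{\{i,j\}\text{ discordant}}w_i(k)w_j(k). \tag{1}
$$

Rescaling the weights changes neither $\tau_w$ nor $Z$. We may therefore write the location kernel of [1] as
$$
\varphi_r(x)=(r-\|x\|)_+ .
$$
Let $K_b(i)=\mathbf I(X_i>t_X,\,Y_i>t_Y)$ for given thresholds. The *fixed-weight map* consists of all scores $Z(k)$ for $w_i(k)=K_b(i)\varphi_r(k-i)$. The radius $r\ge1$ is a rational number of $O(\log n)$ bits, no larger than the side of the image. Throughout, $N=r^s$.

### B. Maps with Adaptive Weights

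SACA uses the radii $r_t=r_0c_r^t$ for $t=0,\dots,T$, and we write $r=r_T$. Iteration $0$ uses fixed weights. Each later iteration uses
$$
w_i(k)=K_b(i)\,\varphi_{r_t}(k-i)\,\bigl(1-\sigma_k|\theta_i-\theta_k|\bigr)_+^2, \tag{2}
$$
where $\theta_k=\tau_w(k)$ and $\sigma_k=\tilde N_k^{1/2}/(2D_n)$ come from the preceding iteration. After iteration $T^L$, a pixel stops updating once
$$
\bigl(\tilde N_k^{(T^L)}\bigr)^{1/2}\,\bigl|\theta_k^{(t)}-\theta_k^{(T^L)}\bigr|>\Lambda .
$$
The *SACA map* consists of the final scores.

Following [1], we take $D_n=\Lambda=\sqrt{\log n}$. The rational numbers $r_0\ge1$ and $c_r\in(1,2)$ and the integer $T^L\ge1$ are fixed. This includes the recommended values $r_0=1$, $c_r=1.15$ and $T^L=8$. The number of iterations $T$ is part of the input.

The iteration involves square roots, so a precision has to be specified. We round $D_n$, $\Lambda$, the quantities stored between iterations and the output scores to $\lceil\log_2^2n\rceil$ binary places. Sums within an iteration are exact.

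### C. Two Reference Problems

*Edge triangle counting.* Given a graph with $m$ edges, compute for every edge $uv$ the number $\Delta(u,v)$ of common neighbors of $u$ and $v$.

*Sparse product* $\mathrm{SP}_p(L)$, for $1\le p\le s-1$. Given zero-one matrices $U$ and $V$ with $L^p$ and $L^{s-p}$ rows, each listed by its at most $L^s$ nonzero entries, compute $UV^\top$.

The dominance product of two $L\times L$ integer matrices $A$ and $B$ has entries $\#\{c:A_{uc}\le B_{cv}\}$. For $s=2$, it has the same complexity as $\mathrm{SP}_1(L)$, up to polylogarithmic factors and under Las Vegas reductions [10, Corollary 4.4 and Theorem 4.5].

## III. Fast Algorithm for the Adaptive Map

Call a matrix *separable* if it is a sum of $O(1)$ terms of the form
$$
a(i)\,b(j)\prod_{q}\mathbf I\bigl(\alpha_q(i)<\beta_q(j)\bigr),
$$
with $O(1)$ factors in each product. All numbers are given explicitly and have polylogarithmic length. Sums and entrywise products of separable matrices are separable. Weak inequalities are covered by taking complements.

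Both $h$ and the weight matrix $w=(w_i(k))_{k,i}$ are separable. By Proposition 1 below, they factor as $w=UV^\top$ and $h=U'V'^\top$, with very few nonzero entries in each row of each factor. Hence
$$
S_k=\sum_{x,y}U_{kx}U_{ky}\,\bigl[(V^\top U')(V^\top V')^\top\bigr]_{xy}. \tag{3}
$$
A whole group of centers thus needs only selected entries of one sparse matrix product.

> **Algorithm 1: one iteration of SACA**
>
> Divide $\mathbb I$ into tiles of side at most $\lceil r_t\rceil$. For each tile:
> 1. Restrict $w$ and $h$ to the centers in the tile and the pixels within distance $r_t$ of it, and factor both matrices.
> 2. Form $V^\top U'$ and $V^\top V'$, and list the pairs $(x,y)$ needed in (3).
> 3. Obtain these entries of the product by edge triangle counting.
> 4. Evaluate $S_k$, $E_k$ and $\tilde N_k$, and update the pixels that have not stopped.

## IV. Theoretical Properties

We first record the factorization used above.

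**Proposition 1.** *A separable matrix with at most $M\le n$ rows and columns can be written as $UV^\top$, where each row of $U$ and $V$ has $\tilde O(1)$ nonzero entries. The factors can be found in time $\tilde O(M)$.*

In the three theorems, $s\ge2$ and $\gamma\ge0$ are fixed. The kernels, parameters and precision are those of Section II.

**Theorem 1.** *If edge triangle counting can be solved in time $\tilde O(m^{1+\gamma})$, then the SACA map of any image can be computed in time $\tilde O(nN^\gamma)$.*

Our main result is the converse.

**Theorem 2.** *There is a constant $C_0$ with the following property. Suppose that an algorithm returns the SACA map, with error at most $n^{-C_0}$ at every pixel, in time $\tilde O(nN^\gamma)$. Then edge triangle counting can be solved in time $\tilde O(m^{1+\gamma})$.*

*The algorithm need only work on images with no ties, with all pixels above the thresholds, and with $n\le(9r)^s$. The statement also holds if the SACA map is defined without rounding.*

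The best exponent per pixel for SACA therefore equals the best exponent per edge for triangle counting. With fixed weights, the corresponding problem is a sparse product whose whole output is small enough to write down.

**Theorem 3.** *The fixed-weight map can be computed in time $\tilde O(nN^\gamma)$ if and only if $\mathrm{SP}_p(L)$ can be solved in time $\tilde O(L^{s(1+\gamma)})$ for every $1\le p\le s-1$. For $s=2$, allowing Las Vegas algorithms, this holds if and only if the dominance product can be computed in time $\tilde O(L^{2+2\gamma})$.*

Let $\omega$ be the exponent of matrix multiplication. Edge triangle counting takes time $O(m^{3/2})$ by listing triangles [13], and time $m^{2\omega/(\omega+1)+o(1)}$ by the method of Alon, Yuster and Zwick [14] (see [6]). The dominance product takes time $L^{(3+\omega)/2+o(1)}$ [15]. Table I lists the resulting bounds. Its last column uses the recent preprints [16], [17].

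**Table I.** Attainable exponents of $N$ in the cost per pixel, up to $o(1)$.

| Map | Sorting each window | Listing triangles | In terms of $\omega$ | $\omega<2.372$ | $\omega\le9/4$ |
|---|---|---|---|---|---|
| SACA, $s\ge2$ | $1$ | $1/2$ | $(\omega-1)/(\omega+1)$ | $0.407$ | $5/13$ |
| Fixed weights, $s=2$ | $1$ | $1/2$ | $(\omega-1)/4$ | $0.343$ | $5/16$ |

For example, in a three-dimensional stack the cost per voxel falls from $r^3$ to $r^{3/2}$, up to logarithmic factors, without fast matrix multiplication.

## V. Concluding Remarks

For the recommended kernels on $\ell_\infty$ neighborhoods, the high-precision SACA map has the same complexity as edge triangle counting. This cost comes from the use of Kendall's tau. The Pearson variant suggested in [1] needs only weighted sums over single pixels, so Proposition 1 computes it in time $\tilde O(n)$. In the plane, the price of adaptivity is the gap between edge triangle counting and the dominance product. We do not prove that this gap is positive.

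The lower bounds are reductions, and they do not give an unconditional superlinear bound. They concern polynomially small error, and make no claim about coarse approximations or the thresholded region. The upper bounds are asymptotic in the radius. We have not implemented them, and their logarithmic factors may outweigh the gain at the radii of about eight pixels used in [1]. Euclidean neighborhoods are not covered.

## Appendix: Proofs

### A. Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* It suffices to treat one term. For each $q$, replace the values $\alpha_q(i)$ and $\beta_q(j)$ by their ranks in the merged list, giving equal values equal ranks. Write the ranks as binary strings of the same length.

The inequality $\alpha_q(i)<\beta_q(j)$ holds exactly when there is a string $x_q$ such that the first rank begins with $x_q0$ and the second with $x_q1$. This string is unique.

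Index columns by tuples $(x_q)_q$. In row $i$ of $U$, put $a(i)$ in every column for which each $\alpha_q(i)$ begins with $x_q0$. In row $j$ of $V$, put $b(j)$ in every column for which each $\beta_q(j)$ begins with $x_q1$. Each row has polylogarithmically many entries, and $UV^\top$ is the given term. ∎

*Proof of Theorem 1.* List the linear forms $\pm x_1,\dots,\pm x_s$ as $\psi_1,\dots,\psi_{2s}$. Splitting according to the first form that attains $\|x\|$ gives, on $\mathbb Z^s$,
$$
\varphi_\rho=\sum_{q}(\rho-\psi_q)\,\mathbf I(\psi_q\le\lfloor\rho\rfloor)\prod_{q'<q}\mathbf I(\psi_q>\psi_{q'})\prod_{q'>q}\mathbf I(\psi_q\ge\psi_{q'}). \tag{4}
$$
So $\varphi_\rho(k-i)$ is separable.

The last factor in (2) is a polynomial in $\theta_i,\theta_k,\sigma_k$ on each of the ranges
$$
\theta_k-1/\sigma_k<\theta_i\le\theta_k\qquad\text{and}\qquad\theta_k<\theta_i<\theta_k+1/\sigma_k,
$$
where $1/0=\infty$, and it vanishes elsewhere. Hence $w$ and its entrywise square are separable. So is $h$. In each iteration, the entries of the factors have a common denominator of polylogarithmic length, which we clear.

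A tile involves $M=O(r_t^s)$ pixels. The sums $\sum_iw_i(k)$ and $\sum_iw_i(k)^2$ are row sums of separable matrices, so they take time $\tilde O(M)$. They determine $E_k$ and $\tilde N_k$.

Each pixel contributes to $\tilde O(1)$ entries of $V^\top U'$ and $V^\top V'$. These matrices therefore have $\tilde O(M)$ nonzero entries. Likewise, (3) uses $\tilde O(M)$ pairs $(x,y)$ in total.

Split both matrices by sign and binary digit. This leaves $\tilde O(1)$ products $GG'^\top$ of zero-one matrices. For each product, form a tripartite graph with the following edges:

- $xc$ whenever $G_{xc}=1$;
- $yc$ whenever $G'_{yc}=1$;
- $xy$ for every required pair.

The graph has $\tilde O(M)$ edges, and $\Delta(x,y)=(GG'^\top)_{xy}$. A tile thus costs $\tilde O(M^{1+\gamma})$. There are $O(n/r_t^s)$ tiles and $O(\log n)$ iterations, which gives the claim. ∎

### B. Tools for Constructing Images

**Lemma 1.** *Let $P_1,Q_1,P_2,Q_2,\dots$ be disjoint sets of pixels. Order each $Q_g$, and assign to every $i\in P_g$ an initial segment of $Q_g$. There is an image without ties whose discordant pairs are exactly the pairs $\{i,j\}$ with $j$ in the segment of $i$. It can be built in time $\tilde O(n)$.*

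*Proof.* Give each group $P_g\cup Q_g$, and each remaining pixel, its own block of consecutive ranks. Use the same blocks in both channels. Within a group, sort $P_g$ by segment length.

In the first channel, list $P_g$ and then $Q_g$. In the second, list $Q_g$ and insert each $i\in P_g$ just after its segment, keeping the order of $P_g$. Exactly the stated pairs change order. ∎

The next lemma uses a corner of the window to test the position of its center.

**Lemma 2.** *Let $R=\lfloor\rho\rfloor\ge12$, let $a\in\{1,4\}$, and let $J$ be a nonempty set of coordinates. If $k,p\in2a\mathbb Z^s$ and $\|k-p\|\le R/3$, then the pixels $i^+=p-(R-a)\mathbf 1_J$ and $i^-=p-R\mathbf 1_J$ satisfy*
$$
\varphi_\rho(k-i^+)-\varphi_\rho(k-i^-)=a\,\mathbf I(k_j\le p_j\text{ for all }j\in J).
$$

*Proof.* Put $\mu=\max_{j\in J}(k_j-p_j)$ and $f=\rho-R\in[0,1)$. The two distances are $R-a+\mu$ and $R+\mu$. The left side is therefore $(f+a-\mu)_+-(f-\mu)_+$. This equals $a$ when $\mu\le0$. Otherwise $\mu\ge2a$, and it equals $0$. ∎

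We now show that a Kendall map can be made to take prescribed values. The difficulty is that discordant pairs enter (1) with only one sign, while Lemma 2 needs both signs. We first create a positive background whose total effect is nearly constant, and then perturb it.

**Lemma 3.** *Fix a rational $0<\delta\le1/100$. There is a rational $\eta>0$ such that the following holds for all large $\rho$. Put $R=\lfloor\rho\rfloor$ and $\ell=8\lfloor\delta\rho/8\rfloor$, and define the pixel sets*
$$
\Gamma=[0,\ell)^s\cap4\mathbb Z^s,\qquad Q=[R-2\ell,R-\ell)\times[0,\ell)^{s-1},
$$
$$
P=\{i:\ -R\le i_1\le-R+8\ell,\ \|i\|\le2\rho\}.
$$
*Let $z(k)\in[0,\eta^3\ell^s]$, $k\in\Gamma$, be any integers. One can order $Q$ and assign to each $i\in P$ an initial segment $Q(i)$ so that, for all $k\in\Gamma$,*
$$
\Bigl|\sum_{i\in P}\sum_{j\in Q(i)}\varphi_\rho(k-i)\varphi_\rho(k-j)-2\eta\ell^{2s+2}-8\ell z(k)\Bigr|\le3\ell. \tag{5}
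$$
*If $\rho$ is rational with $O(\log\rho)$ bits, the segments and the exact double sums can be computed in time $\tilde O(\rho^s)$.*

*Proof.* Write $f=\rho-R$ and $H=\eta\ell^{2s+2}$. Implied constants depend on $s$ and $\delta$, but not on $\eta$.

*Step 1: making the sum linear.* For $k\in\Gamma$ and $j\in Q$ we have $\varphi_\rho(k-j)=\rho-j_1+k_1$. Pair each pixel of $Q$ with its mirror image in $Q$ along the first coordinate. Every pair has total weight $2(k_1+\beta)$, where
$$
\beta=f+(3\ell+1)/2\in[\ell,2\ell].
$$
Order $Q$ pair by pair, and let $Q(i)$ consist of the first $y_i$ pairs. The double sum in (5) becomes
$$
2(k_1+\beta)\sum_{i\in P}y_i\,\varphi_\rho(k-i). \tag{6}
$$
We are free to choose any integers $0\le y_i\le\ell^s/2$.

*Step 2: a positive background.* Begin with the value $y_0=\lfloor\eta^2\ell^s\rfloor$ on all of $P$. Summing over hyperplanes, for $k\in\Gamma$,
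$$
\sum_{i\in P}\varphi_\rho(k-i)=\sum_{d=k_1+R-8\ell}^{R}\Bigl[f(2R+1)^{s-1}+\sum_{u=d}^{R-1}(2u+1)^{s-1}\Bigr].
$$
The right side is a polynomial of total degree at most $s+1$ in $(k_1,R,\ell)$, with bounded coefficients. Denote it by $W(k_1)$. On the real interval $[0,\ell]$, its derivatives satisfy $W^{(j)}=O(\ell^{s+1-j})$ for $j=0,1,2$.

To make (6) constant, we still have to supply
$$
F(x)=\frac H{x+\beta}-y_0W(x).
$$
The $j$th derivative of the first term has order exactly $\eta\ell^{2s+1-j}$. That of the second is $O(\eta^2\ell^{2s+1-j})$. For small $\eta$, each of $F,F',F''$ is therefore within $10\%$ of the corresponding derivative of $H/(x+\beta)$.

In particular, $F$ is positive, decreasing and convex on $[0,\ell]$. For large $\rho$, $F''$ varies by a factor of at most two on any interval of length four.

*Step 3: representing $F$ with nonnegative coefficients.* The upper envelope of the tangents to $F$ at $0,4,\dots,\ell$ gives
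$$
F(x)=\lambda_*(x_*-x)+\sum_{q=0}^{\ell/4-1}\lambda_q(x_q-x)_+,\qquad x\in\{0,4,\dots,\ell\}. \tag{7}
$$
Here $\lambda_q=\int_{4q}^{4q+4}F''=O(\eta\ell^{2s-1})$. The knot $x_q$ is the mean of the density proportional to $F''$ on $[4q,4q+4]$, so $x_q\in[4q+1,4q+3]$. Also,
$$
\lambda_*=-F'(\ell)=O(\eta\ell^{2s}),\qquad x_*=\ell+F(\ell)/\lambda_*\in[2.6\ell,\,4.7\ell].
$$

Replace $x_*-x$ in (7) by the average of $(x_*+j-x)_+$ over the integers $|j|\le\ell$. Next, write every knot as a convex combination of the two neighboring points of $f+\mathbb Z$, and split its coefficient accordingly. No point of $\{0,4,\dots,\ell\}$ lies strictly between such neighbors. Neither operation therefore changes (7), and we obtain
$$
F(x)=\sum_{d=0}^{8\ell}b_d\,(f+d-x)_+,\qquad 0\le b_d=O(\eta\ell^{2s-1}), \tag{8}
$$
at those points.

Round each $b_d$ down to a multiple of $1/\ell$. This changes (8) by $O(\ell)$. Then round the tail sums $\sum_{d'\ge d}b_{d'}$ down to integers and take their differences. The coefficients are now nonnegative integers. By summation by parts, the additional error is at most $8\ell+1$.

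The $\ell^{s-1}$ pixels with $i_1=-R+d$ and all other coordinates in $[0,\ell)$ belong to $P$. Each has weight $\varphi_\rho(k-i)=(f+d-k_1)_+$. Distribute the $d$th integer coefficient as evenly as possible among them, in addition to $y_0$. This yields integers $y_0\le y_i'\le O(\eta\ell^s)$ with
$$
\sum_{i\in P}y_i'\varphi_\rho(k-i)=\frac H{k_1+\beta}+O(\ell),\qquad k\in\Gamma.
$$

*Step 4: writing the labels.* For $k\in\Gamma$, let $g(k)$ be an integer nearest to
$$
\frac{H+4\ell z(k)}{k_1+\beta}-\sum_{i\in P}y_i'\varphi_\rho(k-i).
$$
Then $|g(k)|\le4\eta^3\ell^s+O(\ell)$. Extend $g$ by zero, and put
$$
\nabla g(p)=\sum_{J\subseteq\{1,\dots,s\}}(-1)^{|J|}g(p+4\cdot\mathbf 1_J).
$$
Telescoping in each coordinate gives $g(k)=\sum_{p\in\Gamma}\nabla g(p)\,\mathbf I(k\le p)$ on $\Gamma$.

For every $p\in\Gamma$, add $\nabla g(p)$ to $y'$ at the pixel $p-(R-1)\mathbf 1$, and subtract it at $p-R\mathbf 1$. These pixels are distinct and lie in $P$. Call the result $y$.

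Since $s\ge2$, we have $|\nabla g|\le2^s\max|g|\le y_0$ for small $\eta$ and large $\rho$. Thus $0\le y_i\le\ell^s/2$. By Lemma 2 with $a=1$, the modification adds exactly $g(k)$ to the inner sum in (6). So (6) differs from $2H+8\ell z(k)$ by at most $k_1+\beta\le3\ell$.

The background sums depend only on $k_1$, and take $O(\ell^2)$ operations in total. All other steps take time $\tilde O(\rho^s)$. ∎

### C. Proof of Theorem 2

Consider a graph with $m$ edges and no isolated vertices, where $m$ is large. Number its vertices by integers in $[0,2m)$.

Put $\rho=r_{T-1}$ and $r=r_T=c_r\rho$. Choose $\delta$ small in terms of $c_r$, and take $\eta,\ell,\Gamma$ from Lemma 3. Let $T$ be the least integer for which $\ell^s\ge C_1m$, where $C_1$ is a sufficiently large constant. Let $\mathbb I=[-4r,4r]^s\cap\mathbb Z^s$. Both $n$ and $N$ then have order $m$. Set the thresholds below all intensities.

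*Step 1: the images.* We use three translates of $\Gamma$:
$$
K=\Gamma,\qquad A=\Gamma+(\lfloor r\rfloor-2\ell)\mathbf 1_{\{1\}},\qquad B=\Gamma-\lfloor r\rfloor\mathbf 1 .
$$
Their pixels receive integer labels $z\in[0,14m]$, specified in Step 3, with $z=0$ on $B$. Apply Lemma 3, translated, to each of the three sets. This gives groups $(P_K,Q_K)$, $(P_A,Q_A)$ and $(P_B,Q_B)$. We call the pairs prescribed in these groups *control pairs*.

The first coordinates of the sets, divided by $\rho$, are within $10\delta$ of the following values.

| $P_B$ | $B$ | $P_K$ | $Q_B$ | $K$ | $P_A$ | $Q_K$ | $A$ | $Q_A$ |
|---|---|---|---|---|---|---|---|---|
| $-c_r-1$ | $-c_r$ | $-1$ | $1-c_r$ | $0$ | $c_r-1$ | $1$ | $c_r$ | $c_r+1$ |

Because $1<c_r<2$, the sets are disjoint for small $\delta$.

We also allow *test pairs*. These form any union of vertex-disjoint complete bipartite graphs between $A$ and $B$. Lemma 1 provides an image whose discordant pairs are exactly the control pairs and the chosen test pairs.

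*Step 2: the iterations before the last.* No pixel ever stops, since $\tilde N_k^{(T^L)}$ is bounded and $\Lambda\to\infty$.

The pixels of a control pair are at distance at least $(2-11\delta)\rho>2r_{T-2}$. Those of a test pair are at distance at least $(2c_r-4\delta)\rho>2r_{T-1}$. Hence no window contains a discordant pair when $t\le T-2$.

By induction, $\theta$ is constant on $\mathbb I$ after each of these iterations. Its value is $1$, except that it is $0$ when $r_t=1$. Iteration $T-1$ therefore uses the weights $\varphi_\rho$. Its output does not depend on the test pairs, and so neither do the weights of iteration $T$.

A window of radius $\rho$ centered in $K$, $A$ or $B$ lies inside $\mathbb I$. By the table, it contains no control pair belonging to either of the other two sets. All these windows have the same denominator $E\asymp r^{2s+2}$. They also give the same value $\sigma_k=\sigma$, with $1\le\sigma=O(r^{s/2})$.

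By (1) and (5), the estimates after iteration $T-1$ satisfy
$$
\theta_x=\theta_*-\varepsilon\,(z(x)+e_x),\qquad |e_x|\le\tfrac25,\qquad x\in K\cup A\cup B, \tag{9}
$$
where
$$
\theta_*=1-\frac{8\eta\ell^{2s+2}}E,\qquad \varepsilon=\frac{32\ell}E\asymp r^{-2s-1}.
$$
The bound $2/5$ allows for $3/8$ from (5) and for rounding. By Lemma 3, we can compute all the values in (9) in time $\tilde O(m)$.

Thus $\theta$ reverses the order of distinct labels, with gaps of at least $\varepsilon/5$. Also, $\sigma|\theta_x-\theta_{x'}|=O(r^{-s/2-1})$ on $K\cup A\cup B$. For $k\in K$ and $x\in A\cup B$, the final weights are therefore
$$
w_x(k)=\varphi_r(k-x)\,(1-\sigma|\theta_x-\theta_k|)^2. \tag{10}
$$

*Step 3: encoding the graph.* Fix a power of two $d\le2m$. Let $\mathcal V$ be the set of vertices with degree in $(d/2,d]$, so that $|\mathcal V|\le4m/d$. We find $\Delta(u,v)$ for all edges $uv$ with $v\in\mathcal V$, and repeat for the $O(\log m)$ values of $d$. Labels that are not specified below are zero.

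*Centers.* Put $q=\lceil d^{1/s}\rceil$. Give each $v\in\mathcal V$ its own cell
$$
o_v+8\{0,\dots,3q-1\}^s\subset[0,\ell)^s\cap8\mathbb Z^s .
$$
Disjoint cells exist when $C_1$ is large. For each neighbor $u$ of $v$, choose a distinct pixel $k(u,v)$ in the central part $o_v+8\{q,\dots,2q-1\}^s$. Give it the label $7u+3$.

*Pixels that recognize $u$.* For each ordered pair $(u',c)$ of adjacent vertices, reserve twelve pixels of $A$ and give them the color $c$. Six lie in one hyperplane $i_1=x$, and six lie in $i_1=x+4$. There is room because $s\ge2$ and $C_1$ is large. Each set of six receives the labels $7u'+\{0,1,2,4,5,6\}$.

Within a set of six, use Lagrange interpolation to choose coefficients $\alpha_i$ as follows. For every polynomial $\pi$ of degree at most two, $\sum\alpha_i\pi(\theta_i)$ equals $\pi'(0)$ over the three smaller values of $\theta$, and $-\pi'(0)$ over the three larger ones. By (9), $|\alpha_i|=O(\varepsilon^{-2})$.

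Let $k=k(u,v)$, and consider the sum of $\alpha_i(1-\sigma|\theta_i-\theta_k|)^2$ over the six pixels.

- If $u\ne u'$, all six values lie on one side of $\theta_k$. The same quadratic applies to both triples, so the sum is $0$.
- If $u=u'$, then $\theta_k$ separates the triples. The two quadratics in $\theta$ differ by $4\sigma(\theta-\theta_k)$, so the sum is $4\sigma$.

For $i\in A$ we have $\varphi_r(k-i)=r-i_1+k_1$, which differs by four between the two hyperplanes. Negate the coefficients in the hyperplane $i_1=x+4$. The twelve pixels then satisfy
$$
\sum_i\alpha_iw_i(k(u,v))=16\sigma\,\mathbf I(u=u'). \tag{11}
$$

*Pixels that recognize $v$.* For each $v'\in\mathcal V$, give its neighbors $c$ distinct offsets $\xi_c\in\{0,\dots,q-1\}^s$. For $J\subseteq\{1,\dots,s\}$, put $p_J=o_{v'}+8(\xi_c+2q\mathbf 1_J)$. Then
$$
\sum_J(-1)^{s-|J|}\,\mathbf I(k\le p_J)
$$
is the indicator of a box. This box contains the central part of the cell of $v'$ and meets no other cell.

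Express each term by Lemma 2, with radius $r$, $a=4$ and all coordinates. This uses $2^{s+1}$ pixels of $B$ with coefficients $\beta_j=\pm1$. Give them the color $c$. Different pairs $(v',c)$ use different pixels.

Put $\kappa_k=(1-\sigma|\theta_*-\theta_k|)^2$. This is a known number, and it tends to one. By (9), the adaptive factor in (10) is $\kappa_k+O(\sigma\varepsilon)$ on $B$. Since $r\sigma\varepsilon=O(r^{-3s/2})$, the pixels of $(v',c)$ satisfy, at $k=k(u,v)$,
$$
\sum_j\beta_jw_j(k)=4\kappa_k\,\mathbf I(v=v')+O(r^{-3s/2}). \tag{12}
$$

Write $i\sim j$ when $i\in A$ and $j\in B$ have the same color. Multiply (11) by (12) and sum over all pairs $(u',c)$ and $(v',c)$ with a common color. Only $u'=u$ contributes, so there are at most $2m$ error terms. At $k=k(u,v)$ we obtain
$$
\Phi(k):=\sum_{i\sim j}\alpha_i\beta_jw_i(k)w_j(k)=64\,\sigma\kappa_k\bigl(\Delta(u,v)+O(r^{-s/2})\bigr). \tag{13}
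$$

*Step 4: reading $\Phi$ from the scores.* Let $Z_{\mathcal T}$ be the SACA map when the set of test pairs is $\mathcal T$. The final weights do not depend on $\mathcal T$, so (1) gives
$$
Z_\emptyset(k)-Z_{\mathcal T}(k)=g_k\sum_{\{i,j\}\in\mathcal T}w_i(k)w_j(k),\qquad g_k=\frac{6\tilde N_k^{1/2}}{E_k}, \tag{14}
$$
up to the rounding of the output.

First let $\mathcal T$ be a single pair, with any $i\in A$ and with $j=(\ell-4-\lfloor r\rfloor)\mathbf 1\in B$. By (10), the product $w_i(k)w_j(k)$ is known and is at least one at every center $k(u,v)$. So (14) determines $g_k$. It also follows that $1\le E_k\le r^{O(1)}$. Both $g_k$ and $1/g_k$ are therefore at most $r^{O(1)}$.

Next round the $\alpha_i$ to $O(\log r)$ binary places, enough to change $\Phi$ by $o(1)$. Split the sum defining $\Phi$ by the sign of $\beta_j$ and by the sign and binary digit of $\alpha_i$. This expresses it as a combination of $O(\log r)$ sums of the form
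$$
\sum_{i\in A',\ j\in B',\ i\sim j}w_i(k)w_j(k),\qquad A'\subseteq A,\quad B'\subseteq B .
$$
The pairs in each sum are an admissible set of test pairs, with one complete bipartite graph per color. By (14), one further SACA map gives that sum at all centers.

All multipliers in this calculation, and the reciprocals of all divisors, are at most $r^{O(1)}$. For a large enough constant $C_0$, errors of size $n^{-C_0}$ in the scores therefore change $\Phi(k)/(64\sigma\kappa_k)$ by $o(1)$. By (13), the nearest integer is $\Delta(u,v)$.

We have used $O(\log^2m)$ images of $O(m)$ pixels, and $\tilde O(m)$ additional time. The same argument applies without rounding. In that case the values in (9) are rational, and $\sigma$ is needed only to $O(\log r)$ places. ∎

### D. Proof of Theorem 3

*Computing the map from sparse products.* Work on one tile, translated so that all coordinates are $O(r)$. The quantities $E_k$ and $\tilde N_k$ take time $\tilde O(N)$, as in Theorem 1. By (4), $S_k$ is a sum of $O(1)$ expressions
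$$
\pi(k)\sum_{i,j}G(i,j)\prod_{q=1}^{M}I_q,\qquad I_q=\mathbf I\bigl(\langle\nu_q,k\rangle>x_q\bigr). \tag{15}
$$
Here $\pi$ is a monomial, $G$ is separable, $M=O(1)$, and the $\nu_q$ are fixed integer vectors. Each $x_q\in\mathbb Z+\frac12$ has size $O(r)$ and depends on $i$ alone or on $j$ alone.

We first reduce to $M\le s$, using the half-space relation of [9]. If $M>s$, choose integers $\lambda_q$, not all zero, with $\sum_q\lambda_q\nu_q=0$. The numbers $f_q=\langle\nu_q,k\rangle-x_q$ are nonzero, and
$$
\chi:=\sum_q\lambda_qf_q=-\sum_q\lambda_qx_q
$$
is a function of $i$ plus a function of $j$. Considering signs in this sum gives
$$
\prod_{q:\lambda_q\ne0}\mathbf I(\lambda_qf_q<0)=0\quad\text{if }\chi\ge0,\qquad\quad \prod_{q:\lambda_q\ne0}\mathbf I(\lambda_qf_q>0)=0\quad\text{if }\chi<0 .
$$
Every factor is $I_q$ or $1-I_q$. Expanding either identity writes $\prod_{q:\lambda_q\ne0}I_q$ as a signed sum of shorter products. The indicators of $\chi\ge0$ and $\chi<0$ are separable and can be absorbed into $G$. After repeating this step, we have $O(1)$ expressions (15), each with $M\le s$.

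Suppose that $p$ of the thresholds $x_q$ depend on $i$ and the others on $j$. Group the pixels $i$ by their threshold vectors, which gives $O(r^p)$ classes. Group the pixels $j$ into $O(r^{M-p})$ classes in the same way.

Factor $G$ by Proposition 1 and add up the rows of each factor within each class. The table of class totals of $G$ is then a product of two matrices with $\tilde O(N)$ nonzero entries.

If $p=0$ or $p=M$, this is a matrix-vector product and takes time $\tilde O(N)$. Otherwise, splitting by sign and digit and padding gives $\tilde O(1)$ instances of $\mathrm{SP}_p(L)$ with $L=\tilde O(r)$.

The table has $O(r^M)=O(N)$ entries. Its cumulative sums give (15) at every $k$. A tile therefore costs $\tilde O(N^{1+\gamma})$, and the image costs $\tilde O(nN^\gamma)$.

*Computing sparse products from the map.* Let $U,V$ be an instance of $\mathrm{SP}_p(L)$. Split long rows so that:

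- $U$ has at most $2L^p$ rows, each with at most $L^{s-p}$ ones;
- $V$ has at most $2L^{s-p}$ rows, each with at most $L^p$ ones.

The original product is recovered from the new one by $O(L^s)$ additions.

Let $\mathcal G=\{0,4,\dots,8L-4\}$. Index the rows of $U$ by points $u\in\mathcal G^p$, and those of $V$ by points $v\in\mathcal G^{s-p}$. Take $r=30L$, $\mathbb I=[-2r,2r]^s\cap\mathbb Z^s$ and $J=\{1,\dots,p\}$.

For every entry $U_{uc}=1$, choose a point $\xi\in\mathcal G^{s-p}$, using distinct points within a row. Apply Lemma 2 with $a=1$ at the points $(u-2\cdot\mathbf 1_{J'},\xi)$ for $J'\subseteq J$, with signs $(-1)^{|J'|}$. This gives $2^{p+1}$ pixels and coefficients $\alpha_i=\pm1$ such that
$$
\sum_i\alpha_i\varphi_r(k-i)=\mathbf I\bigl((k_1,\dots,k_p)=u\bigr),\qquad k\in\mathcal G^s .
$$
Give these pixels the color $c$. Treat $V$ in the same way on the complementary coordinates, with coefficients $\beta_j=\pm1$. All the pixels used are distinct.

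Write $i\sim j$ when $i$ comes from $U$, $j$ comes from $V$, and their colors agree. At $k=(u,v)$,
$$
\sum_{i\sim j}\alpha_i\beta_j\,\varphi_r(k-i)\varphi_r(k-j)=(UV^\top)_{uv}.
$$
Split this sum into four parts according to the signs. For each part, Lemma 1 gives an image whose discordant pairs are exactly the pairs in that part. Since $E_k$ and $\tilde N_k$ are known, (1) recovers the integer value of the part from the scores. Four fixed-weight maps on $O(L^s)$ pixels thus give the product.

The statement about the dominance product follows from the result of [10] quoted in Section II-C. ∎
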